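# Likely or Distinctive? How Out-of-Context Reasoning Resolves Competing Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer transformer with factorized output and value matrices can infer an implication of a newly learned fact without being trained on it. Huang et al. (2025) explained this out-of-context reasoning (OCR) through a nuclear-norm max-margin program, for data in which each fact has exactly one implication. We ask what the same program does when rules have exceptions, and prove that it need not choose the most likely implication, even with unlimited data.

For every positive co-occurrence table with equally frequent facts, and a small enough fraction of revealed implications, the test logits solve an explicit square-root regression. To leading order they are the base rates plus the *whitened* cross-covariance of facts and implications. We then solve the program for two competing rules, at any revealed fraction. In large vocabularies, the model answers a fact $b$ with the implication $c$ that maximizes $P(c\mid b)P(b\mid c)$. Hence, for every $\varepsilon>0$, a rule obeyed by a $1-\varepsilon$ fraction of the subjects of every fact can be violated on every test subject. Penalizing each output row in inverse proportion to the frequency of its answer repairs this family, and no other power of the frequency does.

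## 1 Introduction

Language models draw conclusions from facts that they see only in training (Feng et al., 2024), and training on new facts can also make them hallucinate (Gekhman et al., 2024). Huang et al. (2025) traced both behaviors to one mechanism. In their task every subject has a fact and an implication, and the implication is withheld for the test subjects. Factorizing the output-value matrix leads to a max-margin problem with a nuclear-norm objective, whose solution fills in the withheld implications. On this account, the model follows co-occurrence and hallucinates when the co-occurrence is not causal.

Their facts and implications are in bijection, so all reasonable measures of co-occurrence give the same prediction. Actual rules are many-to-one and have exceptions, and the measures then disagree. We therefore ask:

> *When a fact has been seen with several implications, which one does OCR assign to a new subject?*

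One would expect the most frequent one. We show that the model can prefer an arbitrarily rare implication because it is more distinctive of the fact.

> **Example 1: The exception wins.**
>
> **Facts:** "$s$ moved to country $i$ from village $j$." There are many countries, and 400 times as many villages.
>
> **Training implications:** for every pair $(i,j)$, 99% of the subjects speak the language of country $i$, and 1% speak the dialect of village $j$.
>
> **Test:** Raul moved to France from village $j$. What does he speak?
>
> **Max-margin model:** the dialect of village $j$. It answers with the dialect for every test subject.

Both associations in Example 1 are causal, every fact appears with its majority implication arbitrarily often, and training and test subjects have the same distribution. The error comes from the implicit bias itself.

Our contributions are as follows.

- In Section 3.1, we determine the test logits for arbitrary positive tables with equally frequent facts, when few implications are revealed (Theorem 1). In this regime OCR is Bayes-optimal if the implications are equally frequent. If one implication is the most frequent overall, it is the answer to every fact.
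- In Section 3.2, we solve the program for two competing rules (Theorem 2). If a fraction $\kappa$ of the implications is revealed, the evidence for $c$ is asymptotically $\sqrt{\kappa P(c\mid b)P(b\mid c)}$. Consequently, no positive rate of exceptions is small enough to guarantee that OCR follows a rule (Corollary 2).
- In Section 3.3, we find the unique power-law reweighting of the output rows that restores the Bayes prediction in this family (Corollary 3).

The results hold for every solution of the max-margin program. We do not assume that the solution is symmetric or nondegenerate.

### 1.1 Related works

**Out-of-context reasoning.** The closest work is Huang et al. (2025), whose model and program we use. It builds on the factual recall model of Nichani et al. (2024). For a balanced bijection, and under a regularity condition, it proves a test margin of at least $\min\{\sqrt{m_{\rm train}/m_{\rm test}},1\}$, where $m_{\rm train}$ and $m_{\rm test}$ count the training and test subjects per fact. Peng et al. (2025) observe an approximately linear map between the logits of related queries in language models. Theorem 1 derives such a map in the one-layer model. Cheng and Lippl (2026) analyze systematic errors caused by exceptions in a different task, transitive inference.

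**Implicit bias and class imbalance.** Margin maximization in homogeneous models is studied by Lyu and Li (2020) for gradient descent and by Wei et al. (2019) for vanishing weight decay. With one relation, our program is essentially the unconstrained-features SVM. Thrampoulidis et al. (2022) solve that problem under step imbalance and show that the training logits are centered one-hot labels. That form is our starting point for Theorem 1, and we reuse their convexity argument that identically labeled examples collapse. Their setting has no withheld block to predict. In Theorem 2, the fact logits are no longer centered one-hot labels.

Some multiclass hinge losses are also known to be inconsistent (Tewari and Bartlett, 2007). For the Crammer–Singer loss this requires that no label have conditional probability above $1/2$. Our failure persists at conditional probability $1-\varepsilon$.

**Nuclear-norm completion.** Max-margin matrix factorization is due to Srebro et al. (2004). Goldberg et al. (2010) predict labels by completing a stacked matrix of features and labels. Salakhutdinov and Srebro (2010) show that nonuniform sampling of entries harms the nuclear norm, and they introduce a weighted version. We borrow the idea of weighting, although here the implications are revealed uniformly at random. The residual loss in Theorem 1 is that of the multivariate square-root lasso (van de Geer and Stucky, 2016; Molstad, 2022).

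**Distinctiveness.** Jones (1983) proposed the product of the two conditional probabilities as a criterion for basic-level categories in human cognition. Here that product arises from margin maximization.

## 2 Symbolic OCR with Competing Implications

**Basic notations.** We write $e_a$ for a one-hot vector, $\mathbf 1$ for an all-one vector, and $\mathbf 1_C$ for the indicator of a set $C$. The norms $\|\cdot\|_\star$ and $\|\cdot\|$ are the nuclear and operator norms. A semicolon stacks blocks vertically.

**Task structures.** Let $\mathcal A_1$ be a set of $n\ge2$ facts and $\mathcal A_2$ a disjoint set of at least two implications. Put $\mathcal A=\mathcal A_1\cup\mathcal A_2$. A *table* is a distribution $P$ on $\mathcal A_1\times\mathcal A_2$ whose fact marginal is uniform and whose implication marginal $p$ is positive.

**Dataset constructions.** Each of $N$ subjects $s$ independently draws $(b,c)\sim P$. The triple $(s,r_1,b)$ is always in the training set. The triple $(s,r_2,c)$ is included independently with probability $\kappa\in(0,1)$. If it is withheld, $s$ is a *test subject*. Thus $\kappa/(1-\kappa)$ plays the role of $m_{\rm train}/m_{\rm test}$.

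**Model.** With fixed attention, the one-layer model has logits
$$f((s,r),a)=W(a,s)+W(a,r),\qquad W=W_{\mathsf O}W_{\mathsf V}^\top .$$
We study the program
$$
\min_W\|\Omega W\|_\star\quad\text{s.t.}\quad f((s,r),a)-f((s,r),a')\ge1
\tag{SVM}
$$
for every training triple $(s,r,a)$ and every $a'\in\mathcal A\setminus\{a\}$. Here $\Omega=\operatorname{diag}(\omega_a)$ is positive, with $\omega_b=1$ on facts.

The default $\Omega=I$ gives the program of Huang et al. (2025). For a wide enough head, a general $\Omega$ corresponds to the penalty
$$\tfrac12\sum_a\omega_a^2\|W_{\mathsf O}(a,\cdot)\|^2+\tfrac12\|W_{\mathsf V}\|_F^2 .$$
We need it only for the remedy in Section 3.3.

**Large-sample behavior.** We fix $P$ and $\kappa$ and let $N\to\infty$. The model has *limiting scores* $z_b\in\mathbb R^{\mathcal A_2}$ if, almost surely and for every choice of solutions of (SVM),
$$f((s,r_2),c)-f((s,r_2),c')\to z_b(c)-z_b(c')$$
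uniformly over the test subjects $s$ with fact $b$.

The model *eventually answers $c$ on $b$* if, almost surely for all large $N$, every solution gives $c$ the strictly largest logit in all of $\mathcal A$ on each such query $(s,r_2)$.

## 3 Theoretical Results

### 3.1 OCR Computes a Whitened Regression

Let $R$ be the matrix with entries $R(c,b)=P(c\mid b)-p(c)$. Let $\Sigma=\operatorname{diag}(p)-pp^\top$, with negative powers taken on $\mathbf 1^\perp$. For $G\in\mathbb R^{\mathcal A_2\times\mathcal A_1}$, define the residual second moment
$$M(G)=\sum_{b,c}P(c\mid b)\,(e_c-p-Ge_b)(e_c-p-Ge_b)^\top .$$

**Theorem 1 (General tables).** *Let $\Omega=I$ and suppose that all entries of $P$ are positive. There is $\kappa_0(P)>0$ such that, for $\kappa\le\kappa_0$, the limiting scores are $z_b=p+Ge_b$. Here $G$ minimizes*
$$\Phi(G)=\operatorname{tr}(I+G^\top G)^{1/2}+\sqrt\kappa\,\operatorname{tr}M(G)^{1/2}$$
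*over matrices with zero row and column sums. As $\kappa\to0$,*
$$G=\sqrt\kappa\,(n\Sigma)^{-1/2}R+O_P(\kappa).\tag{1}$$

Least squares would give $G=R$, and so $z_b=P(\cdot\mid b)$. In its place, (1) contains the matrix
$$(n\Sigma)^{-1/2}R=\operatorname{Cov}(e_c)^{-1/2}\operatorname{Cov}(e_c,e_b)\operatorname{Cov}(e_b)^{-1/2},$$
whose singular values are the canonical correlations between fact and implication. The evidence is shrunk by $\sqrt\kappa$ and whitened, while the base rate $p$ enters at full strength.

**Corollary 1.** *In the setting of Theorem 1, the following hold for all sufficiently small $\kappa$.*

1. *If $p$ is uniform and $P(\cdot\mid b)$ has a unique maximizer, the model eventually answers that maximizer on $b$.*
2. *If $p$ has a unique maximizer, the model eventually answers that maximizer on every fact.*

The proofs are in Appendix B. Part 2 applies to tables arbitrarily close to a balanced bijection. Thus the success of OCR at every positive ratio $m_{\rm train}/m_{\rm test}$ is not robust to imbalance.

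### 3.2 A Rare Exception Overrides the Rule

In a large vocabulary the base rates are small, and whitening can decide the answer. We now analyze this regime without taking $\kappa$ small.

**Two competing rules.** Let $\mathcal A_1=[n_1]\times[n_2]$, so that $n=n_1n_2$. Let $\mathcal A_2=C_1\sqcup C_2$ with $|C_\ell|=n_\ell$. Rule $\ell\in\{1,2\}$ sends the fact $b=(b_1,b_2)$ to $g_\ell(b)$, the $b_\ell$-th element of $C_\ell$. A subject follows rule $\ell$ with probability $\pi_\ell>0$, where $\pi_1+\pi_2=1$.

Each answer of rule $\ell$ is shared by $k_\ell=n/n_\ell$ facts. Therefore
$$P(g_\ell(b)\mid b)=\pi_\ell,\qquad P(b\mid g_\ell(b))=1/k_\ell .$$
We write
$$\bar\ell=3-\ell,\qquad w_\ell=\kappa\pi_\ell,\qquad w_0=1-\kappa,\qquad h=1/\min(n_1,n_2).$$
We allow a weight $\omega_\ell\ge1$ on all answers in $C_\ell$.

**Assumption 1.** For $\ell=1,2$, we have $w_\ell\ge C_\ast h$ and $\pi_{\bar\ell}\,n_\ell^2\ge2w_\ell(n_1+n_2)$, where $C_\ast$ is a sufficiently large absolute constant.

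For any fixed $\kappa$, $\pi$ and $n_2/n_1$, this holds once $n_1$ is large.

**Theorem 2 (The product law).** *Under Assumption 1, the limiting scores are*
$$z_b(c)=\frac{\pi_\ell}{n_\ell}+\gamma_\ell\Big(\mathbb 1\{c=g_\ell(b)\}-\frac1{n_\ell}\Big),\qquad c\in C_\ell .$$
*The coefficients $\gamma_1,\gamma_2$ are given exactly by the three-variable convex program (5), and they satisfy*
$$\boxed{\ \gamma_\ell=\frac{1+O(h)}{\omega_\ell}\sqrt{\kappa\,P(c\mid b)\,P(b\mid c)}\qquad\text{for }c=g_\ell(b).\ }\tag{2}$$
*If $\gamma_\ell>\gamma_{\bar\ell}+C'h$, the model eventually answers $g_\ell(b)$ on every fact $b$. The constant $C'$ and the constant in $O(h)$ are absolute.*

For $\Omega=I$, formula (2) agrees with the leading term of (1) evaluated on this table. It holds here for every $\kappa$, including when only a tiny fraction of the implications is withheld. The rules are ranked by $\pi_\ell n_\ell$, their frequency times their number of distinct answers.

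**Corollary 2 (No exception rate is safe).** *Let $\Omega=I$, $\kappa\in(0,1)$ and $\varepsilon\in(0,1/2)$. Set*
$$\pi_2=\varepsilon,\qquad n_1=\lceil C/(\kappa\varepsilon^2)\rceil,\qquad n_2=\lceil4/\varepsilon\rceil n_1,$$
*where $C$ is a large absolute constant. Then the model eventually answers the exception $g_2(b)$ on every fact $b$. Its test accuracy tends to $\varepsilon$, while the Bayes accuracy is $1-\varepsilon$.*

**Why the product appears.** The loss on a test subject concerns only its fact. Its embedding therefore acquires an implication feature only insofar as that feature helps to store the fact. A feature shared by $k$ facts is of little help in singling out one of them.

Quantitatively, take $\Omega=I$ and suppose that test subjects use the features of rule $\ell$ at strength $\gamma$. To leading order, this saves $n_\ell w_0\gamma$ in the cost of storing facts, and adds $n_\ell w_0\sqrt{k_\ell/w_\ell}\,\gamma^2/2$ to the cost of the rule. The optimum is $\gamma=\sqrt{\kappa\pi_\ell/k_\ell}$. Appendix C proves that no other use of the weights does better.

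### 3.3 Reweighting the Output Rows

Let $\omega_c$ be proportional to $p(c)^{-\zeta}$, scaled so that the smallest implication weight is $1$. By (2), the evidence for $c$ becomes asymptotically proportional to $P(c\mid b)\,p(c)^{\zeta-1/2}$.

**Corollary 3 (The unique correcting power).** *Fix $\kappa$, and let $n_2=tn_1$ for a fixed integer $t\ge1$.*

1. *If $\zeta=1/2$, then for all $t$ and $\pi_1\ne\pi_2$, and all large $n_1$, the model eventually answers the more probable of $g_1(b),g_2(b)$ on every fact.*
2. *For every other real $\zeta$, there are $t$ and $\pi$ such that, for all large $n_1$, it eventually answers the less probable one on every fact.*

The correcting choice makes the weight decay on output row $c$ proportional to $1/p(c)$. It uses only the marginal frequencies of the answers.

## 4 Conclusions

The nuclear-norm bias that enables OCR also determines how competing implications are ranked. It whitens the evidence, which favors implications shared by few facts. The model can therefore contradict an almost universal rule on every new subject, without spurious correlation, distribution shift or lack of data.

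Our results describe the global solutions of (SVM) with fixed attention, as the number of subjects grows. We do not prove that gradient descent reaches these solutions, and we report no experiments. The general formula requires small $\kappa$, while the product law and its remedy are proved for the two-rule family. It remains open to treat all tables at all $\kappa$, and to test whether fine-tuned language models switch rules near $\pi_1n_1=\pi_2n_2$.

## References

- L. Cheng and S. Lippl. A mathematical theory of balancing relational generalization and memorization. arXiv:2605.22972, 2026.
- J. Feng, S. Russell and J. Steinhardt. Extractive structures learned in pretraining enable generalization on finetuned facts. Preprint, 2024.
- Z. Gekhman et al. Does fine-tuning LLMs on new knowledge encourage hallucinations? EMNLP, 2024.
- A. Goldberg, X. Zhu, B. Recht, J. Xu and R. Nowak. Transduction with matrix completion: Three birds with one stone. NeurIPS, 2010.
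- Y. Huang, H. Zhu, T. Guo, J. Jiao, S. Sojoudi, M. I. Jordan, S. Russell and S. Mei. Generalization or hallucination? Understanding out-of-context reasoning in transformers. NeurIPS, 2025. arXiv:2506.10887.
- G. V. Jones. Identifying basic categories. Psychological Bulletin, 1983.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- A. J. Molstad. New insights for the multivariate square-root lasso. JMLR, 2022. arXiv:1909.05041.
- E. Nichani, J. D. Lee and A. Bietti. Understanding factual recall in transformers via associative memories. Preprint, 2024.
- L. Peng et al. Linear correlation in LM's compositional generalization and hallucination. Preprint, 2025.
- R. Salakhutdinov and N. Srebro. Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. NeurIPS, 2010.
- N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. NeurIPS, 2004.
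- A. Tewari and P. L. Bartlett. On the consistency of multiclass classification methods. JMLR, 2007.
- C. Thrampoulidis, G. R. Kini, V. Vakilian and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. NeurIPS, 2022. arXiv:2208.05512.
- S. van de Geer and B. Stucky. $\chi^2$-confidence sets in high-dimensional regression. In *Statistical Analysis for High-Dimensional Data*, 2016.
- C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. NeurIPS, 2019.

## A The Population Program

Both theorems follow the same plan. Lemma 1 reduces (SVM) to a program of fixed size, and Lemma 2 certifies a proposed solution of that program.

**Useful notations.** A *training type* is a pair $\tau=(b,c)$ with mass $\mu_\tau=\kappa P(c\mid b)>0$. A *test type* is $\tau=(b,\ast)$, with mass $\mu_\tau=1-\kappa$. Let $D=\operatorname{diag}(\mu_\tau)$. For a matrix $X$ with columns $X_\tau\in\mathbb R^{\mathcal A}$, put $\hat X=\Omega XD^{1/2}$.

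The population program has a free intercept $\beta\in\mathbb R^{\mathcal A}$:
$$
\begin{aligned}
\min_{X,\beta}\ \|\hat X\|_\star\quad\text{s.t.}\quad
&(X_\tau+\beta)(b)-(X_\tau+\beta)(b')\ge1&&\text{for }\tau=(b,\cdot),\ b'\in\mathcal A_1\setminus\{b\},\\
&(X_\tau+\beta)(c)-(X_\tau+\beta)(c')\ge1&&\text{for }\tau=(b,c),\ c'\in\mathcal A_2\setminus\{c\}.
\end{aligned}\tag{POP}
$$
We call its solution *unique* if $X$ is unique and $\beta$ is unique up to a constant on each of $\mathcal A_1$ and $\mathcal A_2$.

**Lemma 1 (Large-sample limit).** *Suppose that (POP) has a unique solution $(X,\beta)$. Then the limiting scores are $z_b=(X_{(b,\ast)}+\beta)|_{\mathcal A_2}$. Moreover, for test subjects $s$ with fact $b$, any $c\in\mathcal A_2$, and any training type $\tau=(b',c')$, almost surely*
$$
\limsup_N\big[f((s,r_2),b')-f((s,r_2),c)\big]\le X_{(b,\ast)}(b')-X_\tau(b')+(X_\tau+\beta)(c')-1-z_b(c).\tag{3}
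$$

*Proof.* Let $W_N$ solve (SVM). Write $\Omega W_N=UV^\top$ with $\|U\|_F^2=\|V\|_F^2=\|\Omega W_N\|_\star$. Suppose two subjects of the same type had different rows in $V$. Replacing both rows by their average would preserve feasibility and strictly decrease $\|U\|_F\|V\|_F$, which bounds the nuclear norm from above. Hence $W_N$ has one column $X^N_\tau$ per type.

Let $N_\tau$ count the subjects of type $\tau$. Almost surely, $D_N=\operatorname{diag}(nN_\tau/N)\to D$. Let $\beta^N$ equal $W_N(\cdot,r_j)$ on $\mathcal A_j$. Once every type has appeared, $(X^N,\beta^N)$ is feasible for (POP), and
$$
\sqrt{\tfrac nN}\,\|\Omega W_N\|_\star
=\Big\|\Omega\Big[X^ND_N^{1/2},\ \sqrt{\tfrac nN}W_N(\cdot,r_1),\ \sqrt{\tfrac nN}W_N(\cdot,r_2)\Big]\Big\|_\star
\ge\|\Omega X^ND_N^{1/2}\|_\star .
$$

Conversely, give each subject its column from $X$. Let column $r_j$ equal $\beta$ on $\mathcal A_j$ and a sufficiently negative constant on the other block. This is feasible for (SVM), and its relation columns do not depend on $N$. Therefore
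$$\limsup_N\|\Omega X^ND_N^{1/2}\|_\star\le\|\hat X\|_\star .$$

It follows that $X^N$ is bounded. Every answer is correct for some type, so the constraints also bound the differences of $\beta^N$ within each block. After centering $\beta^N$ on each block, every limit point solves (POP). Uniqueness gives the convergence of the scores.

Finally, let $s'$ have type $\tau=(b',c')$. Its training constraint against the answer $b'$ gives
$$f((s,r_2),b')\le X^N_{(b,\ast)}(b')-X^N_\tau(b')+f((s',r_2),c')-1 .$$
Subtracting $f((s,r_2),c)$ and passing to the limit proves (3). ∎

**Lemma 2 (Certificate).** *Let $(X,\beta)$ be feasible for (POP). Let $Y$ have columns $y_\tau\in\mathbb R^{\mathcal A}$, and put $\hat Y=\Omega^{-1}YD^{1/2}$. Assume the following.*

1. *Each $y_\tau$ sums to zero on each block, and it vanishes on $\mathcal A_2$ for test types. Its entries at wrong answers are nonpositive, and are zero unless the corresponding constraint is tight.*
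2. *$\sum_\tau\mu_\tau y_\tau=0$.*
3. *$\|\hat Y\|\le1$ and $\langle\hat X,\hat Y\rangle=\|\hat X\|_\star$.*

*Then $(X,\beta)$ is optimal. Let $\mathcal T=\ker(I-\hat Y\hat Y^\top)$. Every optimal $(X',\beta')$ has these properties:*

- *(a) Each constraint whose entry of $y_\tau$ is negative is tight.*
- *(b) $\hat X'=K'\hat Y$ for a symmetric $K'$ with range in $\mathcal T$.*
- *(c) If the training columns of $\hat X$ span $\mathcal T$ and $X'$ agrees with $X$ on training types, then $X'=X$.*

*Proof.* For feasible $(X',\beta')$, conditions 1–3 give
$$
\|\hat X'\|_\star\ge\langle\hat X',\hat Y\rangle=\sum_\tau\mu_\tau\langle X'_\tau+\beta',y_\tau\rangle\ge\sum_\tau\mu_\tau\sum_{a\text{ wrong}}|y_\tau(a)|=\|\hat X\|_\star .
$$
This proves optimality. Equality in the second inequality gives (a).

Write a compact singular value decomposition $\hat X'=\sum_i\sigma_iu_iv_i^\top$. Equality in the first inequality forces $u_i^\top\hat Yv_i=1$. Hence $\hat Yv_i=u_i$ and $\hat Y^\top u_i=v_i$. This gives (b) with $K'=\sum_i\sigma_iu_iu_i^\top$.

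For (c), let $K$ be the corresponding matrix for $X$. Project the training columns of $\hat Y$ onto $\mathcal T$. Their images under $K$ span $\mathcal T$, so the projections themselves span $\mathcal T$. The matrix $K'-K$ vanishes on them and on $\mathcal T^\perp$. Thus $K'=K$. ∎

## B Proof of Section 3.1

**Useful notations.** Let $V_j$ be the zero-sum subspace of $\mathbb R^{\mathcal A_j}$. All operators in this section act on these subspaces, unless their entries are mentioned. Put $\bar b=e_b-\mathbf 1/n$ and $\bar c=e_c-p$. Then
$$\sum_b\bar b\bar b^\top=I,\qquad\sum_{b,c}P(c\mid b)\,\bar c\,\bar b^\top=R,\qquad Ge_b=G\bar b .$$

*Proof of Theorem 1.*

**Step 1: The regression.** Expanding the definition of $M$ gives
$$M(G)=M(R)+(G-R)(G-R)^\top .$$
The matrix $M(R)=\sum_b\operatorname{Cov}(e_c\mid b)$ is positive definite on $V_2$, because $P$ is positive. So $\Phi$ is smooth and coercive.

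Let $G$ be a minimizer, and put $J=(I+G^\top G)^{1/2}$ and $S=(\kappa M(G))^{1/2}$. Stationarity reads
$$GJ^{-1}=\sqrt\kappa\,M(G)^{-1/2}(R-G)=\kappa S^{-1}(R-G).\tag{4}$$
Since $M(G)\succeq(R-G)(R-G)^\top$, we get $\|GJ^{-1}\|\le\sqrt\kappa$, that is, $\|G\|\le\sqrt{\kappa/(1-\kappa)}$. Hence $J=I+O(\kappa)$ and $M(G)=n\Sigma+O_P(\sqrt\kappa)$. Substituting these into (4) proves (1).

**Step 2: The candidate and its certificate.** Take
$$X_{(b,c)}=(\bar b;\bar c),\qquad X_{(b,\ast)}=(\bar b;G\bar b),\qquad\beta=(0;p).$$
All constraints of (POP) are tight. Define $y_\tau=(y^1_\tau;y^2_\tau)$ by
$$y^2_{(b,c)}=S^{-1}(\bar c-G\bar b),\qquad y^2_{(b,\ast)}=0,\qquad y^1_\tau=J\bar b-G^\top y^2_\tau .$$
The sum $\sum\mu_\tau y_\tau$ vanishes over training types and over test types separately. This gives condition 2 of Lemma 2.

The definition of $S$ and (4) give
$$\sum_\tau\mu_\tau y^2_\tau(y^2_\tau)^\top=I,\qquad\sum_\tau\mu_\tau y^2_\tau\bar b^\top=GJ^{-1}.$$
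Each fact has total mass one, so
$$\sum_\tau\mu_\tau y^2_\tau(y^1_\tau)^\top=G-G=0,\qquad\sum_\tau\mu_\tau y^1_\tau(y^1_\tau)^\top=J^2-G^\top G=I .$$
Thus $\hat Y\hat Y^\top$ is the projector onto $\mathcal T=V_1\oplus V_2$. Also $X_\tau=Ky_\tau$ for
$$K=(I;G)\,J^{-1}(I;G)^\top+\operatorname{diag}(0,S)\succeq0 .$$
Therefore $\langle\hat X,\hat Y\rangle=\operatorname{tr}K=\|\hat X\|_\star$, which is condition 3.

**Step 3: Signs.** We have $\Sigma e_c=p(c)\bar c$. As $\kappa\to0$, Step 1 therefore gives
$$
\sqrt\kappa\,y^2_{(b,c)}\to\frac{\Sigma^{1/2}e_c}{\sqrt n\,p(c)},\qquad
G^\top y^2_{(b,c)}\to\frac{R^\top e_c}{n\,p(c)}=P(\cdot\mid c)-\frac{\mathbf 1}n .
$$
Hence $y^1_{(b,c)}\to e_b-P(\cdot\mid c)$ and $y^1_{(b,\ast)}\to\bar b$. Both limits are strictly negative away from $b$.

On $\mathbb R^{\mathcal A_2}$, the matrix $I-\Sigma$ has positive entries and spectrum in $[0,1]$. The binomial series gives
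$$\Sigma^{1/2}=I-\sum_{j\ge1}\Big|\binom{1/2}{j}\Big|(I-\Sigma)^j .$$
So all off-diagonal entries of $\Sigma^{1/2}$ are strictly negative. For small $\kappa$, condition 1 thus holds with a negative entry for every constraint.

**Step 4: Uniqueness.** Let $(X+\Delta X,\beta+\Delta\beta)$ be optimal, normalized so that $\Delta\beta\in\mathcal T$. By (b), each $\Delta X_\tau$ lies in $\mathcal T$, and the $\mu$-weighted sum of the training columns of $\Delta X$ is zero.

By (a), the vector $\Delta X_\tau+\Delta\beta$ is constant on each block for every training type. It lies in $\mathcal T$, so it is zero. Averaging gives $\Delta\beta=0$, and then $\Delta X_\tau=0$ on training types. The vectors $(\bar b;\bar c)$ span $\mathcal T$, so (c) gives $\Delta X=0$. Lemma 1 completes the proof. ∎

*Proof of Corollary 1.* If $p$ is uniform, then $\Sigma$ is a positive multiple of the identity on $V_2$. By (1), $z_b$ then has the same unique maximizer as $P(\cdot\mid b)$ for small $\kappa$. In part 2, $z_b\to p$ as $\kappa\to0$.

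It remains to exclude the answers in $\mathcal A_1$. The right side of (3) is at most $-z_b(c)$. This is negative at the maximizer, since the entries of $z_b$ sum to one. ∎

## C Proof of Sections 3.2 and 3.3

Here some fact constraints are slack, so the certificate of Appendix B does not apply. The proof has four steps.

1. Lemma 3 determines the scalar coefficients.
2. Lemma 4 builds a feasible point.
3. Lemma 5 certifies that it is optimal.
4. Lemma 6 shows that it is the only optimum.

All constants in $O(\cdot)$ are absolute and do not depend on $C_\ast$, once $C_\ast$ is large. Assumption 1 gives $h\le1/C_\ast$.

**Useful notations.** We relabel the training type $(b,g_\ell(b))$ as $(\ell,b)$ and the test type as $(0,b)$. Their masses are $w_\ell$ and $w_0$. Put
$$a_\ell=\frac{n_\ell}{n_\ell-1},\qquad d=1-\frac1{n_1}-\frac1{n_2},\qquad B_\ell=\omega_\ell\sqrt{k_\ell},\qquad\rho_\ell=\sqrt{a_\ell^2+B_\ell^2}.$$
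Note that $k_\ell=n_{\bar\ell}$ and $B_\ell^2\ge1/h$. The quantities $a_\ell$, $d$ and $\rho_\ell/B_\ell$ are all $1+O(h)$.

Decompose orthogonally
$$\mathbb R^{\mathcal A_1}=\operatorname{span}(\mathbf 1)\oplus E_1\oplus E_2\oplus E_0 .$$
For $\ell=1,2$, the space $E_\ell$ consists of the zero-sum functions of $b_\ell$. The space $E_0$ consists of the functions that sum to zero along every row and every column of the grid. Let $\Pi_j$ project onto $E_j$.

An *$\ell$-mate* of $b$ is another fact with the same $\ell$-th coordinate. A *stranger* to $b$ differs from it in both coordinates. Let $T_\ell e_b$ be the uniform distribution on the $\ell$-mates of $b$. Then $T_1T_2e_b$ is uniform on the strangers, and
$$I-T_\ell=a_{\bar\ell}(\Pi_0+\Pi_{\bar\ell}),\qquad I-T_1T_2=a_1\Pi_1+a_2\Pi_2+a_1a_2d\,\Pi_0 .$$

On the implication side, define
$$L_\ell e_b=e_{g_\ell(b)}-\frac{\mathbf 1_{C_\ell}}{n_\ell},\qquad
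\varphi_\ell=\frac{\mathbf 1_{C_\ell}}{n_\ell}-\frac{\mathbf 1_{C_{\bar\ell}}}{n_{\bar\ell}},$$
$$H=n\|\Omega^{-1}\varphi_1\|^2=\frac{k_1}{\omega_1^2}+\frac{k_2}{\omega_2^2},\qquad
\psi_\ell=\frac{n_1+n_2}{H}\,\Omega^{-2}\varphi_\ell .$$
We have $L_\ell^\top L_\ell=k_\ell\Pi_\ell$. Both $\psi_\ell$ and $\varphi_\ell$ take a positive value on $C_\ell$ and a negative value on $C_{\bar\ell}$, and in both cases the two values differ by $1/n_1+1/n_2$. So $\psi_\ell-\varphi_\ell$ is constant on $\mathcal A_2$, with absolute value at most $h$.

### C.1 The scalar program

For real $\gamma_1,\gamma_2,\xi$, let
$$\sigma_\ell=\sqrt{w_\ell+w_0\gamma_\ell^2},\qquad\sigma_0=\sqrt{w_1a_1^2+w_2a_2^2+w_0\xi^2}.$$
Define $(\gamma_1,\gamma_2,\xi)$ as the solution of
$$
\min\ \sum_{\ell=1}^2(n_\ell-1)\rho_\ell\sigma_\ell+(n_1-1)(n_2-1)\sigma_0
\quad\text{s.t.}\quad d\xi+\sum_{\ell=1}^2\frac{a_\ell\gamma_\ell}{k_\ell}=1 .\tag{5}
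$$
The objective is smooth, coercive and strictly convex, so the solution exists and is unique.

**Lemma 3.** *There is $\theta>0$ such that*
$$\frac{\gamma_\ell}{\sigma_\ell}=\frac{\theta a_\ell^2}{\rho_\ell},\qquad\frac\xi{\sigma_0}=\theta a_1a_2d .\tag{6}$$
*Moreover, each of $\xi$, $\sigma_0$, $\theta$, $\sigma_\ell/\sqrt{w_\ell}$ and $\gamma_\ell B_\ell/\sqrt{w_\ell}$ equals $1+O(h)$.*

*Proof.* Equations (6) are the Lagrange conditions, with the multiplier written as $nw_0\theta$. They show that $\gamma_1,\gamma_2,\xi$ all have the sign of $\theta$. The constraint forces this sign to be positive, and so $\xi\le1/d$.

Since $\sigma_0\ge\min(1,\xi)$, we get $\theta=O(1)$, and hence $\gamma_\ell/\sigma_\ell=O(\sqrt h)$. The identity $\sigma_\ell^2(1-w_0\gamma_\ell^2/\sigma_\ell^2)=w_\ell$ then gives $\sigma_\ell^2=w_\ell(1+O(h))$ and $\gamma_\ell=O(\sqrt h)$.

The constraint now gives $\xi=1+O(h)$. Since $w_0+w_1+w_2=1$, also $\sigma_0=1+O(h)$ and $\theta=1+O(h)$. The estimate for $\gamma_\ell$ follows from (6). ∎

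### C.2 The candidate solution

Set $\beta=(0;p)$ and
$$
\begin{aligned}
X_{\ell,b}&=\big(a_\ell(\Pi_0+\Pi_\ell)e_b\ ;\ L_\ell e_b+\pi_{\bar\ell}\psi_\ell\big),\\
X_{0,b}&=\big((\xi\Pi_0+\gamma_1a_1\Pi_1+\gamma_2a_2\Pi_2)e_b\ ;\ \gamma_1L_1e_b+\gamma_2L_2e_b\big).
\end{aligned}\tag{7}
$$

**Lemma 4.** *The point (7) is feasible for (POP). The following constraints are tight: all implication constraints, all constraints against strangers, and the constraints of type $(\ell,b)$ against $\ell$-mates.*

*Proof.* We have $L_\ell e_b+\pi_{\bar\ell}\varphi_\ell+p=e_{g_\ell(b)}$. Replacing $\varphi_\ell$ by $\psi_\ell$ adds a constant, so all implication margins equal one.

Consider a fact vector $x=(x_0\Pi_0+x_1\Pi_1+x_2\Pi_2)e_b$. It is constant on the strangers and on each class of mates. Its margin against strangers is
$$\langle(I-T_1T_2)e_b,x\rangle=dx_0+x_1/k_1+x_2/k_2 .$$
Its margin against $j$-mates is $\langle(I-T_j)e_b,x\rangle$, which exceeds the stranger margin by $(x_0-x_j)/k_j$.

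For type $(\ell,b)$, the stranger margin is $a_\ell(d+1/k_\ell)=1$. The $\ell$-mate margin is also one, and the $\bar\ell$-mate margin is larger.

For type $(0,b)$, the stranger margin is one by the constraint in (5). Both mate margins are larger, since $\xi=1+O(h)$ and $\gamma_ja_j=O(\sqrt h)$. ∎

### C.3 Optimality

For $\ell=1,2$, define in order
$$
q_\ell=\frac{w_0\gamma_\ell^2B_\ell^2}{a_\ell^2w_\ell},\qquad
\nu_\ell=\frac{1-q_\ell}{\rho_\ell\sigma_\ell},\qquad
\lambda_\ell=\frac{a_\ell}{a_{\bar\ell}\sigma_0}-\nu_\ell a_\ell d,\qquad
s_\ell=\lambda_\ell+\nu_\ell,
$$
$$
\alpha_\ell=\frac{B_\ell^2\sigma_\ell}{k_\ell\rho_\ell w_\ell},\qquad
\delta_\ell=\frac{s_\ell a_{\bar\ell}^2}{k_{\bar\ell}},\qquad
\eta_\ell=\sqrt{\frac{\pi_{\bar\ell}}{w_\ell H}} .
$$
The certificate is
$$
\begin{aligned}
y_{\ell,b}&=\big([\lambda_\ell(I-T_\ell)+\nu_\ell(I-T_1T_2)]e_b\ ;\ \alpha_\ell L_\ell e_b-\delta_\ell L_{\bar\ell}e_b+\eta_\ell\varphi_\ell\big),\\
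y_{0,b}&=\big(\theta(I-T_1T_2)e_b\ ;\ 0\big).
\end{aligned}
$$

**Lemma 5.** *These vectors satisfy the conditions of Lemma 2, with a negative entry for every constraint listed in Lemma 4. The training columns of $\hat X$ span $\mathcal T$, and*
$$
\Omega^{-1}\mathcal T=\big\{(x_0+a_1x_1+a_2x_2\ ;\ L_1x_1+L_2x_2+t\psi_1):\ x_j\in E_j,\ t\in\mathbb R\big\}.\tag{8}
$$

*Proof.*

**Condition 1.** Every block sums to zero. By Lemma 3, $q_\ell=w_0(1+O(h))$, so $1-q_\ell=\kappa+O(h)>0$. Hence
$$0<\nu_\ell\le\sqrt{h/w_\ell}\le C_\ast^{-1/2},\qquad\lambda_\ell>0,\qquad s_\ell=1+O(h).$$
The negative fact entries are therefore exactly at the mates and strangers listed in Lemma 4. The remaining wrong facts have entry zero.

The entry of $y_{\ell,b}$ at a wrong answer in $C_\ell$ is $(\eta_\ell-\alpha_\ell)/n_\ell$. Its entries on $C_{\bar\ell}$ are at most $(\delta_\ell-\eta_\ell)/n_{\bar\ell}$. It thus suffices to show that $\alpha_\ell>\eta_\ell>\delta_\ell$.

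Lemma 3 and $H\ge k_\ell/\omega_\ell^2$ give
$$\alpha_\ell^2=(1+O(h))\frac{\omega_\ell^2}{k_\ell w_\ell},\qquad\eta_\ell^2\le\pi_{\bar\ell}\frac{\omega_\ell^2}{k_\ell w_\ell}.$$
Since $\pi_{\bar\ell}\le1-w_\ell\le1-C_\ast h$, we get $\alpha_\ell>\eta_\ell$.

Next, $H\le n_1+n_2$, so Assumption 1 gives $\eta_\ell^2\ge2/n_\ell^2$. Since $\delta_\ell=(1+O(h))/n_\ell$, we get $\eta_\ell>\delta_\ell$.

**Condition 2.** Summing over $b$ leaves only the $\varphi_\ell$ terms. They cancel, because $\varphi_2=-\varphi_1$ and $w_1\eta_1=w_2\eta_2$. In particular, the weighted sum over training types alone is zero.

**Condition 3.** The domain of $\hat X$ and $\hat Y$ is $\mathbb R^3\otimes\mathbb R^{\mathcal A_1}$. It splits into four sectors, according to $\operatorname{span}(\mathbf 1)$, $E_0$, $E_1$ and $E_2$. Both matrices send these sectors into the mutually orthogonal spaces
$$\operatorname{span}(\Omega^{-1}\varphi_1),\qquad E_0,\qquad E_1\oplus L_1E_1,\qquad E_2\oplus L_2E_2 .$$
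So we may check each sector separately.

*The constant sector.* Order the columns as $(1,2,0)$. Here $\hat Y$ is the product of the unit column $\sqrt{n/H}\,\Omega^{-1}\varphi_1$ and the unit row $(\sqrt{\pi_2},-\sqrt{\pi_1},0)$. The matrix $\hat X$ is a positive multiple of it.

*The sector $E_0$.* Here $\hat X$ is the row $(\sqrt{w_1}a_1,\sqrt{w_2}a_2,\sqrt{w_0}\xi)$ tensored with the identity. This row has norm $\sigma_0$. By (6) and the definition of $\lambda_\ell$, we have $\hat Y=\hat X/\sigma_0$.

*The sector $E_\ell$.* We drop the index $\ell$ and use a bar for quantities indexed by $\bar\ell$. Identify $L_\ell E_\ell$ with $E_\ell$ through the isometry $L_\ell/\sqrt k$, and order the columns as $(\ell,\bar\ell,0)$. Up to tensoring with the identity,
$$
\hat X=\rho\sigma\,uv^\top,\qquad u=\frac{(a,B)^\top}{\rho},\qquad v=\frac{(\sqrt w,\,0,\,\sqrt{w_0}\gamma)^\top}{\sigma},
$$
$$
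\hat Y=\begin{pmatrix}\sqrt w\,\nu a&\sqrt{\bar w}\,\bar sa&\sqrt{w_0}\,\theta a\\ \sqrt w\,\alpha k/B&-\sqrt{\bar w}\,\bar\delta k/B&0\end{pmatrix}.
$$
The definitions and (6) give
$$\nu a^2+\alpha k=\frac\rho\sigma,\qquad\bar sa^2=\bar\delta k,\qquad\frac{\theta a^2}\rho=\frac\gamma\sigma .$$
These three identities say that $u^\top\hat Y=v^\top$.

Let $u_\perp=(B,-a)^\top/\rho$. Using $1-q-\sigma^2/w=-w_0\gamma^2\rho^2/(a^2w)$, we find
$$
r^\top:=u_\perp^\top\hat Y=\Big(-\frac{w_0\gamma}{\sqrt w}\cdot\frac{\theta aB}\rho,\ \ \sqrt{\bar w}\,\frac{\bar sa\rho}B,\ \ \sqrt{w_0}\,\frac{\theta aB}\rho\Big).
$$
Thus $r\perp v$, and
$$\|r\|^2=q+\bar w\Big(\frac{\bar sa\rho}B\Big)^2=w_0+\bar w+O(h)=1-w+O(h)<1 .$$
So $\hat Y=uv^\top+u_\perp r^\top$ has singular values $1$ and $\|r\|<1$. Its top singular pair is that of $\hat X$.

This proves condition 3. It also shows that $\mathcal T$ is the range of $\hat X$, which gives (8). In each sector, $\hat X$ is a rank-one matrix with a nonzero training column, tensored with the identity. Hence the training columns span $\mathcal T$. ∎

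### C.4 Uniqueness

**Lemma 6.** *The point (7) is the unique solution of (POP).*

*Proof.* Let $(X+\Delta X,\beta+\Delta\beta)$ be optimal, with $\Delta\beta$ summing to zero on each block. By Lemma 2(b), every $\Delta X_\tau$ lies in the space (8) and is a fixed linear function of $y_\tau$. The proof of condition 2 therefore gives
$$\sum_{\tau\text{ training}}\mu_\tau\Delta X_\tau=0 .\tag{9}$$

**Implication rows.** By Lemma 2(a), all implication constraints remain tight. So $\Delta X_\tau+\Delta\beta$ is constant on $\mathcal A_2$ for each training type. By (9), $\Delta\beta$ is constant on $\mathcal A_2$, and hence zero there. Thus $\Delta X_\tau$ is constant on $\mathcal A_2$.

In (8), the terms $L_\ell x_\ell$ have zero mean on both $C_1$ and $C_2$, while $\psi_1$ has opposite signs on these sets. A constant implication part therefore forces $t=0$ and $x_1=x_2=0$. So, for each training type, $\Delta X_\tau$ vanishes on $\mathcal A_2$ and has its fact part in $E_0$.

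**Fact rows.** Fix $\tau=(1,b)$, and let $e=(\Delta X_\tau+\Delta\beta)|_{\mathcal A_1}$. The constraints against strangers and $1$-mates remain tight. So $e$ takes a single value on the union of the lines $\{b':b'_2=j\}$ with $j\ne b_2$.

The vector $\Delta X_\tau$ sums to zero on each line. Hence $\Delta\beta$ has the same sum on all these lines. Varying $b$ and using $n_2\ge3$, it has the same sum on all $n_2$ lines, and that sum must be zero. It follows that $e$ is supported on the single line $\{b':b'_2=b_2\}$.

The same argument for the types $(2,b)$ shows that $\Delta\beta$ sums to zero on every line of the other direction. Thus $e\in E_0$ for every training type. An element of $E_0$ supported on one line is zero, since each transverse line meets that line once. Hence $\Delta X_\tau=-\Delta\beta$ on $\mathcal A_1$ for all training types.

By (9), $\Delta\beta=0$, so $\Delta X$ vanishes on training types. Lemma 2(c) gives $\Delta X=0$. ∎

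### C.5 Proofs of Theorem 2 and Corollaries 2 and 3

*Proof of Theorem 2.* Lemmas 1 and 6 give $z_b=p+\gamma_1L_1e_b+\gamma_2L_2e_b$, which is the stated formula. Lemma 3 gives $\gamma_\ell=(1+O(h))\sqrt{\kappa\pi_\ell/k_\ell}/\omega_\ell$, which is (2). In particular, $z_b(g_\ell(b))=\gamma_\ell+O(h)$, and all other implication scores are $O(h)$.

For the answers in $\mathcal A_1$ we use (3). For any training type $\tau$ with fact $b'$ and implication $c'$, formula (7) gives
$$X_{0,b}(b')\le X_{0,b}(b)=1+O(h),\qquad X_\tau(b')=1,\qquad(X_\tau+\beta)(c')=1+O(h).$$
So the right side of (3) is at most $O(h)-z_b(c)$. If $\gamma_\ell>\gamma_{\bar\ell}+C'h$ with $C'$ large, then $g_\ell(b)$ beats every other answer in $\mathcal A$ by a margin that stays bounded away from zero as $N\to\infty$. ∎

*Proof of Corollary 2.* Here $h=1/n_1$ and $\min(w_1,w_2)=\kappa\varepsilon\ge Ch$. Also $n_1+n_2\le5n_1/\varepsilon$, so
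$$\varepsilon n_1^2\ge Cn_1/\varepsilon\ge2(n_1+n_2)\qquad\text{for }C\ge10 .$$
Since $\pi_1n_2^2\ge\varepsilon n_1^2$, Assumption 1 holds for large $C$.

By (2),
$$\gamma_2=(1+O(h))\sqrt{\kappa\varepsilon h},\qquad\gamma_1\le\big(\tfrac12+O(h)\big)\sqrt{\kappa\varepsilon h}.$$
Since $\sqrt{\kappa\varepsilon h}\ge\sqrt C\,h$, we have $\gamma_2>\gamma_1+C'h$ for large $C$. Theorem 2 gives the answers, and the law of large numbers gives the accuracy. ∎

*Proof of Corollary 3.* On $C_\ell$ we have $p=\pi_\ell/n_\ell$. So the weights $\omega_\ell$ depend on $\pi$, $t$ and $\zeta$, but not on $n_1$. As $n_1\to\infty$, Assumption 1 holds, both $\gamma_\ell$ have order $\sqrt h$, and
$$\frac{\gamma_2}{\gamma_1}\to\Big(\frac{\pi_2}{\pi_1}\Big)^{1/2+\zeta}t^{1/2-\zeta}.$$
Whenever this limit differs from one, Theorem 2 determines the answer for all large $n_1$.

For $\zeta=1/2$, the limit is $\pi_2/\pi_1$, which proves part 1. For $\zeta<1/2$, take $\pi_2<\pi_1$ and $t$ large, so that the limit exceeds one. For $\zeta>1/2$, take $\pi_2>\pi_1$ and $t$ large, so that the limit is below one. In both cases the less probable implication wins. ∎
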